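# A Zero–One Proof of Propagation in Spatially Adaptive Colocalization Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially adaptive colocalization analysis (SACA) measures the association between two fluorescence channels at each pixel by an iteratively reweighted Kendall's tau. Its main guarantee, due to Wang et al., is a propagation theorem: on a homogeneous image, and under an independence assumption, the adaptive components of the weights stay above $\sqrt2/2$ with high probability. We give a short proof that uses no concentration inequality, no union bound and no comparison of effective sample sizes. Under the same assumptions, it shows that these components equal one almost surely. The argument also gives the local propagation theorem and a separation theorem, whose original constant we show must be corrected. Since the proof reveals how strong the independence assumption is, we add a version that does without it.

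## I. Introduction

Colocalization analysis asks whether two labeled molecules are associated in a microscopic image. The SACA procedure of Wang et al. [1] answers this question pixel by pixel. It enlarges a window around each pixel in steps and discounts neighbors whose current estimates disagree with the estimate at the center. The main theoretical claim about it, [1, Theorem 1], is that little discounting occurs when the image is homogeneous. This property is called *propagation*.

The customary route to such a result has three steps: 1) prove an exponential tail bound for the estimator with fixed weights; 2) take a union bound over the pixels; 3) iterate, while controlling the effect of the adaptive weights on the effective sample sizes and adding up the failure probabilities.

To see why these estimates can be avoided, consider an image in which every pair of signal pixels is concordant. Every weighted Kendall's tau is then equal to one, so no two estimates disagree and no neighbor is discounted. The same happens if every pair is discordant, or if every pair is tied. Such images are rare, but one of the three kinds always has positive probability. That is enough. The theorem assumes that the weights are independent of the data from which they are computed, and so they obey a zero–one law.

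This argument proves the global and local propagation theorems of [1] with $\sqrt2/2$ improved to $1$ and with failure probability zero. Its only outside ingredient is that a real sequence has a monotone subsequence. The companion result on separation, [1, Theorem 3], is false with its stated constant. We give a counterexample and prove a corrected statement by the same method.

### A. Related Work

Propagation and separation originate with Polzehl and Spokoiny [2], [3], and the independence assumption is their condition (S0) in [3]. Becker and Mathé [4] and Becker [5] point out that this condition is problematic for data-driven weights. Working with exponential families, they assume instead that certain error quantiles do not increase along the iteration. Global propagation follows directly from that assumption and a tail bound, and the local version follows by a union bound and induction. As noted in [1], their condition does not transfer readily to SACA.

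The proofs of [1] are in a supplement to which we have not had access. Our comparison is therefore with the route set up in its main text, which builds on [2]–[4] and starts from a tail bound, [1, Proposition 1]. We use no result of [1]. This matters for the constants, because the exponent in that tail bound is incorrect (Example 3).

Our ingredients are classical. The monotone subsequence lemma is the infinite counterpart of the Erdős–Szekeres theorem [6], and it is a textbook fact that a random variable independent of itself is constant. We are not aware of an earlier use of them to prove propagation. The triangle inequality in our separation proofs is the usual one from [3], [4].

Section II describes the procedure, and Section III states the main results. Section IV removes the independence assumption for kernels with a flat top. Section V gives three counterexamples, and Section VI concludes. Complete proofs follow in the supplemental material.

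## II. The SACA Framework

Let $\mathbb I$ be a set of $n\ge2$ pixels with distance $d$, and let $B(k,r)$ be the ball of radius $r$ about $k$. The observations $Z_i=(X_i,Y_i)\sim F_i$ are independent. For known thresholds $t_X,t_Y$, the signal set is
$$\mathbb S=\{i\in\mathbb I: X_i>t_X,\ Y_i>t_Y\}.$$
As in [1], this set is treated as fixed, so all probabilities are conditional on $\mathbb S$. The observations remain independent under this conditioning, and signal pixels with the same $F_i$ remain identically distributed.

### A. Local Estimates

Write $h(Z_i,Z_j)=\operatorname{sign}(X_i-X_j)\operatorname{sign}(Y_i-Y_j)$. The colocalization level $Q(F)$ is the mean of $h$ for two independent signal observations from $F$. For nonnegative weights $w$, the weighted Kendall's tau and its effective sample size are
$$\tau(w)=\frac{\sum_{i\ne j}w_iw_j\,h(Z_i,Z_j)}{\sum_{i\ne j}w_iw_j},\qquad N(w)=\frac{(\sum_iw_i)^2}{\sum_iw_i^2},$$
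with $0/0=0$. Given radii $0<r_0<r_1<\cdots$ and a nonnegative location kernel $K_l$, the nonadaptive weights at pixel $k$ are
$$v_i(k;t)=K_l\big(d(i,k)/r_t\big)\,\mathbf 1\{i\in\mathbb S\cap B(k,r_t)\}.$$
We set $N_k^{(t)}=N(v(k;t))$.

### B. Adaptive Weights

Fix integers $0<T^L<T^U$, a nonnegative kernel $K_s$, and positive parameters $D_n,\Lambda$. SACA starts from $w(k;0)=v(k;0)$. At step $t$ it computes $\tau_k^{(t)}=\tau(w(k;t))$ and $\tilde N_k^{(t)}=N(w(k;t))$. For $t<T^U$ it then sets
$$a_i(k;t)=K_s\!\left(\frac{\sqrt{\tilde N_k^{(t)}}\,\big|\tau_i^{(t)}-\tau_k^{(t)}\big|}{D_n}\right),\qquad w_i(k;t+1)=v_i(k;t+1)\,a_i(k;t).\tag{1}$$
The *adaptive component* $a_i(k;t)$ is written $\mathbf K_s(D_i(k;r_t)/D_n)$ in [1]. We call it *active* if $v_i(k;t+1)>0$. An inactive component is multiplied by zero and has no effect on the procedure.

The stopping rule enforces
$$\sqrt{\tilde N_k^{(T^L)}}\,\big|\tau_k^{(t)}-\tau_k^{(T^L)}\big|\le\Lambda,\qquad T^L\le t<T^U.\tag{2}$$
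If an update would violate (2), then pixel $k$ keeps its previous values of $\tau_k$ and $\tilde N_k$ from that step on.

Finally, define the generalized neighborhoods
$$G_0(k)=B(k,r_0),\qquad G_{t+1}(k)=\bigcup_{i\in B(k,r_{t+1})}G_t(i).$$
The set $G_t(k)$ is called $B_g(k,r_t,t)$ in [1]. It increases with $t$ and contains $B(k,r_t)$.

## III. Theoretical Properties

In place of a tail bound, we use a qualitative property of Kendall's kernel.

**Proposition 1.** *Let $Z_1,\dots,Z_m$ be independent and identically distributed in $\mathbb R^2$. Then there is a $c\in\{-1,0,1\}$ such that*
$$\mathbb P\big(h(Z_i,Z_j)=c\ \text{ for all } i\ne j\big)>0.$$

On this event, $\tau(w)=c$ for every weight vector on these observations with at least two positive entries.

The assumptions of [1] are the following.

- **(A1)** $\sqrt{N_k^{(t)}/N_i^{(t)}}\le S_b$ for $i\in B(k,r_{t+1})$.
- **(A2)** $N_k^{(t)}\ge 1/S_c$.
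- **(A3)** $K_s$ is non-increasing on $[0,\infty)$, vanishes on $[A,\infty)$, and satisfies $K_s(0)=1$ and $K_s\big(2(1+2S_b)/(1-2S_c)\big)\ge\sqrt2/2$.
- **(A4)** $D_n=\sqrt{\log n}$ and $\Lambda=\eta\sqrt{\log n}$.
- **(A5)** All weights $w_i(k;t)$ are independent of the data $(Z_j)_{j\in\mathbb I}$.

Condition (A3) presupposes $S_c<1/2$. By (A2), each $v(k;t)$ therefore has at least two positive entries. The next two theorems use only this fact, the value $K_s(0)=1$, and (A5).

**Theorem 1 (global propagation).** *Let $F_k=F$ for all $k\in\mathbb S$, and assume (A1)–(A5). Then*
$$\mathbb P\big(w_i(k;t)=v_i(k;t)\ \text{ for all } i,k,t\big)=1.$$
*Equivalently, every active component equals $1$ almost surely.*

In particular, the adaptive components of the weights are all at least $\sqrt2/2$ with probability at least $1-2T^U/n$. This is [1, Theorem 1].

The statement in [1] concerns the components in the weights, but its display gives no range for $i$ and $k$. With (A5) as printed, the display would be false if all inactive components were included (Example 1), and we make no claim about inactive components here. One may instead read (A5) as a condition on every $a_i(k;t)$. Under that reading, the word "active" can be deleted from Theorems 1–3, with the same proofs.

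Homogeneity is needed only on the pixels that can influence a given estimate.

**Theorem 2 (local propagation).** *Fix $k$ and $t\le T^U$. Let $F_i=F$ for all $i\in G_t(k)\cap\mathbb S$, and assume (A1)–(A5). Then almost surely $a_i(k;t')=1$ for every active component with $i\in B(k,r_t)$ and $t'<t$.*

This gives [1, Theorem 2], which has the lower bound $\sqrt2/2$ and the probability $1-2t/n$.

For separation, split $\mathbb S$ into two regions $\mathbb S_1,\mathbb S_2$ with distributions $F^{(1)},F^{(2)}$. Write $Q_l=Q(F^{(l)})$ and $\mathbb S_l^o=\{k:G_{T^L}(k)\subset\mathbb S_l\}$. As in [1], suppose that for some $N_*>0$,
$$\tilde N_k^{(t)}\ge N_*\quad(k\in\mathbb S_1^o\cup\mathbb S_2^o,\ t\ge T^L),\qquad |Q_1-Q_2|>C_Q\,\delta,\qquad \delta:=\sqrt{\frac{\log n}{N_*}}.\tag{3}$$

**Theorem 3 (separation).** *Assume (A1)–(A5) and (3), with $C_Q\ge A+2\eta$. Then almost surely $a_i(k;t)=0$ for every active component with $i\in\mathbb S_1^o$, $k\in\mathbb S_2^o$ and $t\ge T^L$.*

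The condition in [1, Theorem 3] is $C_Q>A+\eta+2/(1-2S_c)$. It implies ours whenever $\eta\le2/(1-2S_c)$, which includes the value $\eta=1$ recommended in [1]. For general $\eta$ it is insufficient (Example 2), because both estimates can drift by $\eta\delta$.

## IV. Practical Considerations

Theorem 1 shows that (A5) is very restrictive. Suppose that $K_s(x)<1$ for all $x>0$. On a homogeneous image, (A5) can then hold only if the two estimates in each active component coincide almost surely. This limitation belongs to the hypothesis, so it applies to every proof that starts from (A5).

The assumption can be dropped when $K_s$ has a sufficiently wide flat top. Kernels of this shape are used in [4], and an inductive comparison with the nonadaptive estimator appears in [5]. Here a tail bound is needed. Nothing in this section is used for Theorems 1–3.

**Proposition 2.** *If $w$ is deterministic and has at least two positive entries, then for $z>0$,*
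$$\mathbb P\big(|\tau(w)-\mathbb E\tau(w)|>z\big)\le2\exp\big(-N(w)z^2/8\big).$$

Call $(k,t)$ *homogeneous* if the signal pixels in $G_t(k)$ share one distribution.

**Theorem 4.** *Assume (A1), (A2) and (A4). Let $K_s=1$ on $[0,4(1+S_b)]$ and $K_s=0$ on $[A,\infty)$.*

*(a) Let $T\le T^L+1$, or let $T\le T^U$ if rule (2) is switched off. With probability at least $1-2T/n$, we have $a_i(k;t)=1$ whenever $t<T$, $(k,t+1)$ is homogeneous and $i\in B(k,r_{t+1})$.*

*(b) Let rule (2) be in force, and let (3) hold with $C_Q\ge A+2\eta+8$. With probability at least $1-2(T^L+1)/n$, we have $a_i(k;t)=0$ for all $i\in\mathbb S_1^o$, $k\in\mathbb S_2^o$ and $T^L\le t<T^U$.*

Both parts cover inactive components as well as active ones.

## V. Examples

These examples explain where our statements depart from those of [1]. Throughout, $\mathbb S=\mathbb I$, $K_l=\mathbf 1_{[0,1]}$, $K_s=\mathbf 1_{[0,A)}$, and (A4) holds.

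**Example 1 (inactive components).** Let $\mathbb I$ consist of two distant patches with $3$ and $n-3$ pixels. Choose the radii so that each $B(k,r_t)$ is the patch containing $k$. Let the data be uniform on an axis-parallel square, and take $A=19$.

Estimates within a patch coincide, so the weights are deterministic. Hence (A1)–(A5) hold with $S_b=1$ and $S_c=1/3$. The estimate on the small patch is an average of three signs, so its absolute value is at least $1/3$. The estimate on the large patch tends to $0$ in probability. For $i$ in the small patch and $k$ in the large one, the inactive component $a_i(k;t)$ is therefore $0$ with probability tending to one.

**Example 2 (the separation constant).** Let $F^{(1)}$ be uniform on the segment from $(2,2)$ to $(3,3)$, and let $F^{(2)}$ be uniform on the segment from $(1,2)$ to $(2,1)$. Almost surely, a pair is discordant if both points come from $F^{(2)}$ and concordant otherwise. Thus $Q_1=1$ and $Q_2=-1$. For $m$ equally weighted points, of which a fraction $p$ come from $F^{(2)}$,
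$$\tau=1-2p^2+\frac{2p(1-p)}{m-1}.\tag{4}$$

Take $N_*=10^6$, and place three well-separated patches $P_1,M,P_2$ in a row, with $N_*$, $9N_*$ and $N_*$ pixels. Assign $F^{(l)}$ to $P_l$. In $M$, assign $F^{(2)}$ to 70% of the pixels and $F^{(1)}$ to the rest.

Let $T^L=1$ and $T^U=3$. Choose the radii so that a ball is one patch at steps 0 and 1, adds the adjacent patches at step 2, and is all of $\mathbb I$ at step 3. Then $\mathbb S_l^o=P_l$ and $\delta<0.0041$. Set $A=1.03/\delta$ and $\eta=0.95/\delta$.

All signs $h(Z_i,Z_j)$ are deterministic, so (A5) holds in either reading. Conditions (A1)–(A3) hold with $S_b=\sqrt{11}$ and $S_c=10^{-6}$. Every window gives weight one to its own patch, so $\tilde N_k^{(t)}\ge N_*$. The gap condition of [1] also holds, since
$$\big(A+\eta+2/(1-2S_c)\big)\delta<1.99<|Q_1-Q_2|.$$

By (4), and up to errors below $10^{-6}$, the estimates at step 1 are $1$, $0.02$ and $-1$. Adjacent values differ by less than $1.03$, so both outer patches give full weight to $M$. Their estimates at step 2 are $0.2062$ and $-0.0658$. Each has moved by less than $0.95$, so neither is stopped.

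For $i\in P_1$ and $k\in P_2$, the argument of $K_s$ at step 2 is less than $0.273\sqrt{10}/\delta<A$. The active component $a_i(k;2)$ therefore equals $1$ almost surely, contrary to [1, Theorem 3].

**Example 3 (the tail bound).** For $m$ equal weights, [1, Proposition 1] asserts that
$$\mathbb P\big(\sqrt m\,|\tau-\mathbb E\tau|>x\big)\le2e^{-x^2/2}.$$
Sample from the mixture $\frac14F^{(1)}+\frac34F^{(2)}$. By (4) and the delta method, $\sqrt m(\tau-\mathbb E\tau)$ is asymptotically normal with variance $16(3/4)^3(1/4)=27/16>1$. The asserted bound thus fails for large fixed $x$ and all large $m$.

## VI. Concluding Remarks

Under the assumptions of [1], propagation can be checked on a single event of positive probability. For Kendall's tau, monotone subsequences supply an event on which there is nothing to estimate. The resulting proof needs neither (A1), nor (A4), nor the numerical part of (A3).

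The proof is short because it uses the full force of (A5). For images on which that assumption fails, Theorem 4 gives a guarantee when $K_s$ has a flat top. We have not treated strictly decreasing kernels without (A5).

## Supplemental Material

### A. Proof of Proposition 1

Extend the sample to an infinite independent and identically distributed sequence. Every real sequence has a subsequence that is constant or strictly monotone. Choose such a subsequence for the $X_i$, and within it choose one for the $Y_i$. Along the result, $h$ takes the same value on all pairs.

Hence the countably many events
$$E_{J,c}=\{h(Z_i,Z_j)=c\text{ for all distinct }i,j\in J\},\qquad |J|=m,\quad c\in\{-1,0,1\},$$
cover the sample space. One of them has positive probability, and $\mathbb P(E_{J,c})$ does not depend on $J$. ∎

### B. Proof of Theorem 1

An active component equals $w_i(k;t+1)/v_i(k;t+1)$. It is a function of the data, and by (A5) it is independent of the data. It is therefore independent of itself, and so almost surely constant. Consequently:

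> $(\ast)$ If an active component takes a value with positive probability, then it takes that value almost surely.

Apply Proposition 1 to the observations in $\mathbb S$, and work on the resulting event. There $\tau(v(k;t))=c$ for all $k$ and $t$. In particular, all estimates equal $c$ at step 0.

If all estimates equal $c$ at step $t$, then (1) gives $a_i(k;t)=K_s(0)=1$ and $w(k;t+1)=v(k;t+1)$. So all estimates equal $c$ at step $t+1$ as well. Thus every component equals $1$ on an event of positive probability, and $(\ast)$ completes the proof. ∎

### C. Proof of Theorem 2

Apply Proposition 1 to the observations in $R=G_t(k)\cap\mathbb S$, and work on the resulting event. We claim that $\tau_j^{(s)}=c$ whenever $G_s(j)\subset G_t(k)$.

For $s=0$, this holds because $v(j;0)$ is supported in $R$. Now let $G_{s+1}(j)\subset G_t(k)$. The claim at step $s$ applies to every $i\in B(j,r_{s+1})$, including $j$, so $a_i(j;s)=1$ for these $i$. Hence $w(j;s+1)=v(j;s+1)$, which is supported in $R$. The old and new estimates at $j$ both equal $c$, and the claim follows.

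For $i\in B(k,r_t)$ and $t'<t$, we have $G_{t'}(i)\subset G_{t-1}(i)\subset G_t(k)$. This includes $i=k$. So $a_i(k;t')=1$ on the event, and $(\ast)$ applies. ∎

### D. Proof of Theorem 3

Let $j\in\mathbb S_l^o$. By Theorem 2, $w(j;T^L)=v(j;T^L)$ almost surely. These weights are deterministic and supported in $\mathbb S_l$, so $\mathbb E\tau_j^{(T^L)}=Q_l$.

Fix $i\in\mathbb S_1^o$ and $k\in\mathbb S_2^o$. Since $\tau_i^{(T^L)}-\tau_k^{(T^L)}$ has mean $Q_1-Q_2$, the event
$$\big|\tau_i^{(T^L)}-\tau_k^{(T^L)}\big|\ge|Q_1-Q_2|$$
has positive probability. By (2) and (3), each estimate stays within $\eta\delta$ of its value at step $T^L$. On this event, for $T^L\le t<T^U$, the argument of $K_s$ in (1) is therefore at least $C_Q-2\eta\ge A$. So $a_i(k;t)=0$ there, and $(\ast)$ applies. ∎

### E. Proof of Proposition 2

We use McDiarmid's inequality [7]. If $f$ is a function of independent variables and changes by at most $c_i$ when only the $i$th variable changes, then
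$$\mathbb P(|f-\mathbb Ef|>z)\le2\exp\Big(-2z^2\Big/\sum_i c_i^2\Big).$$

Put $p_i=w_i/\sum_jw_j$ and $s=\sum_ip_i^2=1/N(w)$. For $f=\tau(w)$ we may take $c_i=4p_i(1-p_i)/(1-s)$.

Draw an index $I$ with probabilities $(p_i)$, and let $U=p_I$. Since $p_i+p_j\le1$ for $i\ne j$, the numbers $p_i(1-p_i)$ are ordered in the same way as the $p_i$. Both $U(1-U)$ and $U$ thus have nonpositive covariance with $1-U$. It follows that
$$\sum_ip_i^2(1-p_i)^2=\mathbb E[U(1-U)^2]\le\mathbb E[U(1-U)]\,\mathbb E[1-U]\le\mathbb E[U]\,\big(\mathbb E[1-U]\big)^2=s(1-s)^2.$$
Hence $\sum_ic_i^2\le16/N(w)$, which gives the bound. ∎

### F. Proof of Theorem 4

For homogeneous $(k,t)$, let $Q_{k,t}$ be the level of the common distribution. Let $\Omega_T$ be the event that
$$|\tau(v(k;t))-Q_{k,t}|\le4\sqrt{\log n\big/N_k^{(t)}}$$
for all homogeneous $(k,t)$ with $t<T$. By Proposition 2, each of these at most $nT$ inequalities fails with probability at most $2/n^2$. So $\mathbb P(\Omega_T)\ge1-2T/n$.

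(a) On $\Omega_T$, we show by induction that $w(k;t)=v(k;t)$ for all homogeneous $(k,t)$ with $t\le T$. This holds at $t=0$.

Let $(k,t+1)$ be homogeneous with $t<T$, and let $i\in B(k,r_{t+1})$. Then $(i,t)$ and $(k,t)$ are homogeneous with the same distribution, and neither pixel has been stopped by step $t$. By the induction hypothesis and (A1), the argument of $K_s$ in (1) is at most
$$4\Big(1+\sqrt{N_k^{(t)}/N_i^{(t)}}\Big)\le4(1+S_b).$$
Thus $a_i(k;t)=1$, which completes the induction and proves (a).

(b) Take $T=T^L+1$ and work on $\Omega_T$. For $j\in\mathbb S_l^o$, the induction gives $w(j;T^L)=v(j;T^L)$. Hence $N_j^{(T^L)}=\tilde N_j^{(T^L)}\ge N_*$ and $|\tau_j^{(T^L)}-Q_l|\le4\delta$.

By (2), $|\tau_j^{(t)}-Q_l|\le(4+\eta)\delta$ for $T^L\le t<T^U$. For $i\in\mathbb S_1^o$ and $k\in\mathbb S_2^o$, the argument of $K_s$ is then at least $C_Q-2\eta-8\ge A$. ∎
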